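# Gluing dynamic attractors in strongly simply-embedded threshold-linear networks with many non-switching layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold-linear networks can display "fusion" attractors, in which several layers run their own patterns at once. For layers joined by a strongly simply-embedded partition, Londono Alvarez proved that the fixed point supports are exactly the unions of surviving supports and the unions of one dying support per layer. We extend this rule to limit cycles and general isolated invariant sets, without assuming weak coupling. The sets that glue belong to *residual networks*, which are rank-one modifications of the layers.

We assume that the layers come from a fixed finite list, and that all but a small constant fraction of them keep a fixed set of active neurons satisfying regularity and nonresonance conditions. Isolated invariant sets of matching type, chosen from a fixed finite list, then glue. Their Conley indices multiply, hyperbolic cycles give invariant tori, and attractors give attractors when the non-switching part is stable. A converse holds under a tameness condition, and the fixed point theorem is the case in which no layer switches. As an application, for all legal parameters we obtain combinatorial threshold-linear networks with exponentially many dynamic attractors.

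## 1. Introduction

Neural circuits often sustain several patterns of activity at the same time, some static and some rhythmic. Threshold-linear networks (TLNs) are a convenient setting in which to ask how such patterns combine, since their oscillations come from connectivity alone [14]. In simulations, joining small networks can produce a *fusion attractor*, which looks like a blend of attractors of the parts [5]. When does this happen, and which patterns are being blended?

**Gluing rules for fixed points.** The existing gluing rules answer this question for fixed points. Curto, Geneson and Morrison [2] treated combinatorial TLNs (CTLNs) with two components. Parmelee, Londono Alvarez, Curto and Morrison [3] allowed any number of components. The main theorem of [1], recalled as Theorem 1 below, covers general TLN layers with uniform input, and [4] develops fixed point rules for low-rank gluings.

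Less is known about oscillations. Periodic solutions have been established for particular networks [6], and the absence of stable equilibria has been used as a proxy for oscillation [7]. The fusion in the sequential control models of [1] is explained by the fact that the layers decouple between input pulses. Kalies and Wehbe [8] study how attractors compose in products and skew products. Here, in contrast, every layer may inhibit every other layer at all times.

**From fixed points to attractors.** The obvious dynamic version of Theorem 1 is false: globally stable fixed points of two layers can glue to an unstable one (Example 14). We therefore attach to each layer two residual networks. One has the dying fixed points of the layer and the other has the surviving ones, but their dynamics can differ from those of the layer.

We then divide the $N$ layers into $k$ *free* layers, whose neurons may switch on and off, and $N-k$ *held* layers, whose active neurons do not change. The held layers absorb the fluctuations through which the free layers would otherwise interfere.

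**Summary of results.**

- **Theorem 9** is the gluing rule. The layers come from a finite list, the held layers are regular and nonresonant, and $k\le\rho N$, where $\rho>0$ does not depend on $N$. The theorem constructs invariant sets from residual invariant sets, computes their Conley indices, and gives a criterion for them to be attractors. If the free layers are tame, it also shows that every limit set on which the held layers do not switch is approximately assembled in this way. The case $k=0$ gives Theorem 1.
- **Corollary 11** describes *every* $\omega$-limit set of a CTLN clique union in which one component is a sufficiently large clique.
- **Corollary 13** gives, for all legal parameters, CTLNs on $4N$ neurons with at least $2^{\lfloor\rho N\rfloor}-1$ disjoint attractors containing no fixed point.

The coupling weights may be of any size, but $\rho$ depends on them and is not explicit. In particular, the case $k\ge1$ requires $N\ge1/\rho$. Example 15 shows that a bound on $k/N$ is necessary.

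The suppression of population fluctuations by inhibitory feedback is a familiar idea [9], as is the insulation of modules by high gain [10]. Our tools are Conley's continuation principle [11] and the Lyapunov–Perron approach to invariant manifolds (compare [13]). We prove the estimates directly, because the vector field is not smooth and the constants must not depend on the dimension.

Section 2 reviews background, and Section 3 studies a single layer. Section 4 proves the gluing rule, and Section 5 applies it to CTLNs. Section 6 contains the counterexamples and some open questions.

## 2. Review of background

The material in this section is known.

### 2.1 Threshold-linear networks

A TLN $(W,b)$ is the system
$$\dot x=-x+[Wx+b]_+,\qquad x\in\mathbb R^n. \tag{1}$$
We call $Wx+b$ the *net input*. The *support* of a fixed point is its set of positive coordinates, and a subscript $\sigma$ denotes restriction to $\sigma\subseteq[n]$. The network is *nondegenerate* if every $\det(I-W_\sigma)$ is nonzero, and remains nonzero when any one column is replaced by $b_\sigma$.

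In the CTLN of a directed graph, $W_{ii}=0$, $W_{ij}=-1+\varepsilon$ if $j\to i$, and $W_{ij}=-1-\delta$ otherwise. We scale the uniform input to $b=\mathbf 1$. The parameters are *legal* if $\delta>0$ and $0<\varepsilon<\delta/(\delta+1)$.

We write $|\cdot|$ for the maximum norm. For functions on $\mathbb R$, put
$$\|f\|=\sup_t|f(t)|,\qquad \|f\|_\beta=\sup_t e^{-\beta|t|}|f(t)|.$$
A solution is *complete* if it is bounded on all of $\mathbb R$. By variation of constants, a solution that is bounded in backward time is nonnegative.

### 2.2 Strongly simply-embedded layers

A *layer* is a triple $(W_\ell,b_\ell,c_\ell)$ on a set of neurons $\tau_\ell$, with $W_\ell\le0$, $b_\ell>0$ and $c_\ell\ge0$ entrywise. To *glue* $N$ layers, we concatenate the vectors $b_\ell$ and $c_\ell$, use the $W_\ell$ as diagonal blocks, and set
$$W_{ij}=-b_ic_j\quad\text{for } i,j\text{ in different layers}.$$
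For uniform $b$, this says exactly that the partition is strongly simply-embedded. Nonuniform $b$ gives a rank-one gluing, as in [4].

A fixed point $x$ of $(W_\ell,b_\ell)$ is *surviving* if $c_\ell\cdot x>1$, so that it silences the other layers. It is *dying* if $c_\ell\cdot x<1$.

**Theorem 1** ([1, Section 6.3]). *Suppose the glued network is nondegenerate, with zero diagonal and uniform input. A nonempty $\sigma$ supports a fixed point if and only if either*

*(a) each $\sigma\cap\tau_\ell$ is empty or supports a surviving fixed point, or*

*(b) each $\sigma\cap\tau_\ell$ supports a dying fixed point.*

### 2.3 Invariant sets and the Conley index

Let $\varphi_t$ be the flow of a Lipschitz vector field on $\mathbb R^n$. An *attractor* is a nonempty, compact, invariant, asymptotically stable set.

A nonempty compact invariant set $L$ is *chain transitive* if, for all $\nu,T>0$, any two of its points are joined by a chain $x_0,\dots,x_m\in L$, $m\ge1$, with $|\varphi_{t_j}(x_j)-x_{j+1}|<\nu$ and $t_j\in[T,2T]$. The $\omega$-limit set of a bounded forward orbit is chain transitive [11].

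A compact set $U$ *isolates* $\Lambda$ if $\Lambda$ is the set of points whose full orbit lies in $U$, and $\Lambda\subset\operatorname{int}U$. Let $P_\Lambda(t)$ be the Poincaré polynomial of the Conley index. This is the Poincaré polynomial of $H^*(U_1,U_0;\mathbb Z/2)$, in Alexander–Spanier cohomology, for an index pair with exit set $U_0$. We use the following facts [11, 12].

- **(C1)** $P_\Lambda$ depends only on the flow near $\Lambda$, and $P_\emptyset=0$. It is constant along a continuous family of flows with a common isolating set.
- **(C2)** It is multiplicative under products of flows. For the origin of a hyperbolic linear flow with $p$ unstable eigenvalues, it equals $t^p$.
- **(C3)** If $\Lambda$ is an attractor, then $P_\Lambda(0)\ne0$. The converse holds for connected $\Lambda$.
- **(C4)** If $\Lambda\neq\emptyset$ contains every point whose backward orbit stays in $U$, then $\Lambda$ is an attractor.

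For (C3), a nonempty isolated invariant set is an attractor exactly when it has an index pair with $U_0=\emptyset$. If $\Lambda$ is connected, we can replace $U_1$ by its component containing $\Lambda$, and then $H^0\neq0$ forces $U_0=\emptyset$.

For (C4), suppose orbits starting arbitrarily near $\Lambda$ left a fixed smaller neighborhood. A limit of their first exit points would violate the hypothesis. So $\Lambda$ is stable and, being isolated, it attracts.

## 3. Residual networks

### 3.1 Definition and fixed points

Put $R_\ell=W_\ell+b_\ell c_\ell^{\mathsf T}$ and $v(x)=1-c\cdot x$. In the glued network, the net input to layer $\ell$ is $R_\ell x_\ell+v(x)b_\ell$. The layers therefore interact only through the scalar $v$.

For the rest of this section we fix one layer, drop its index, and study
$$\dot y=-y+[Ry+u(t)b]_+ \tag{2}$$
with a bounded continuous input $u$. This equation is unchanged when $y$ and $u$ are multiplied by the same positive constant.

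**Definition 2.** For $s=\pm1$, the *residual network* $\mathcal R^s$ is (2) with $u\equiv s$.

**Lemma 3.** *The map $x\mapsto x/|1-c\cdot x|$ sends the dying fixed points bijectively onto the fixed points of $\mathcal R^+$. It sends the surviving fixed points bijectively onto the nonzero fixed points $y$ of $\mathcal R^-$, and these satisfy $c\cdot y>1$. The origin is fixed in $\mathcal R^-$ but not in $\mathcal R^+$.*

*Proof.* The last claim follows from $b>0$. A point $y\ne0$ is fixed in $\mathcal R^s$ exactly when $y=[Wy+tb]_+$ with $t=s+c\cdot y$. Since $W\le0$, this forces $t>0$. Then $x=y/t$ is fixed in $(W,b)$, and $1-c\cdot x=s/t$. Conversely, if $x$ is fixed and $1-c\cdot x=s/t$ with $t>0$, then $y=tx$ satisfies both equations. ∎

We may thus think of the invariant sets of $\mathcal R^-$ as surviving, and those of $\mathcal R^+$ as dying.

### 3.2 A layer with nearly constant input

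**Definition 4.** The layer is *tame* if (2) with $u\equiv0$ has no nonzero complete solution.

A nonconstant periodic orbit $\Gamma=\{\gamma(t)\}$ of $\mathcal R^s$ is a *hyperbolic cycle* if the following two conditions hold.

1. Every entry of $R\gamma(t)+sb$ is nonzero for almost all $t$.
2. Let $D(t)$ be the diagonal indicator matrix of the positive entries. The variational equation $\dot e=(-I+D(t)R)e$ has $1$ as a simple Floquet multiplier and no other multiplier of modulus one.

The multiplier $1$ corresponds to the solution $\dot\gamma$.

**Lemma 5.** *(a) If the layer is tame, there is $C$ such that every complete solution of (2) satisfies $\|y\|\le C\|u\|$.*

*(b) Let $U$ isolate $\Lambda\ne\emptyset$ in $\mathcal R^s$, and let $\eta>0$. There is $\zeta>0$ such that, if $y(t)\in U$ and $|u(t)-s|\le\zeta$ for all $t$, then $\operatorname{dist}(y(0),\Lambda)<\eta$. If $\Lambda$ is an attractor whose basin contains $U$, it suffices to assume this for $t\le0$.*

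*Proof.* If (a) fails, scaling and time translation give solutions with $\|y_j\|=1$, $|y_j(0)|\ge1/2$ and $\|u_j\|\to0$. An Arzelà–Ascoli limit contradicts tameness.

If (b) fails, the same compactness gives a trajectory of $\mathcal R^s$ in $U$ with $y(0)\notin\Lambda$, contradicting isolation. In the one-sided case, $y(0)\in\bigcap_{t>0}\varphi_t(U)=\Lambda$, which is again a contradiction. ∎

Near a hyperbolic cycle we can say more. Choose a smooth periodic vector $n(t)$ with $n(t)\cdot\dot\gamma(t)>0$. Solving $n(t)\cdot(y-\gamma(t))=0$ for $t$ defines a $C^1$ retraction $\pi(y)=\gamma(t)$ of a neighborhood onto $\Gamma$. Its fibers are pieces of hyperplanes transverse to $\Gamma$. We call $\pi(y)$ the *phase* of $y$.

**Lemma 6.** *Let $\Gamma$ be a hyperbolic cycle of $\mathcal R^s$. For each sufficiently small $\beta>0$, and then each sufficiently small $\eta>0$, there are $\zeta,C>0$ with the following property. For every $g\in\Gamma$ and every $u$ with $\|u-s\|\le\zeta$, exactly one solution $y[g,u]$ of (2) stays within $\eta$ of $\Gamma$ on $\mathbb R$ and has phase $g$ at time $0$. Moreover,*
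$$\|y[g,u]-y[g,\tilde u]\|_\beta\le C\|u-\tilde u\|_\beta. \tag{3}$$
*In particular, $\Gamma$ is isolated.*

*Proof.* The difference $\Delta$ of two solutions satisfies
$$\dot\Delta=-\Delta+\tilde D(t)\big(R\Delta+(u-\tilde u)b\big), \tag{4}$$
where $\tilde D$ is diagonal with entries in $[0,1]$. An entry is $1$ when both net inputs are positive and $0$ when both are negative.

*Uniqueness and (3).* Take $\beta$ smaller than the absolute real part of every nontrivial Floquet exponent. Then every solution of the variational equation with $|e(t)|\le e^{\beta|t|}$ on $\mathbb R$ is a multiple of $\dot\gamma$.

Suppose the estimate fails for all $\eta,\zeta,C$. We obtain pairs $y_j\ne\tilde y_j$ with equal phases at time $0$, whose distances to $\Gamma$ tend uniformly to $0$. Their inputs tend uniformly to $s$, and $\|u_j-\tilde u_j\|_\beta\le\|\Delta_j\|_\beta/j$.

Let $t_j$ attain $\|\Delta_j\|_\beta$, and put $m_j=|\Delta_j(t_j)|$ and $e_j(t)=\Delta_j(t_j+t)/m_j$. Then
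$$|e_j(t)|\le e^{\beta(|t_j+t|-|t_j|)}\le e^{\beta|t|},\qquad |(u_j-\tilde u_j)(t_j+t)|\le m_je^{\beta|t|}/j. \tag{5}$$
Pass to a subsequence on which $t_j\to t_*\in[-\infty,\infty]$ and the shifted solutions converge locally uniformly to trajectories $\gamma,\tilde\gamma$ on $\Gamma$. If $t_*=\pm\infty$, the first bound in (5) tends to $e^{\pm\beta t}$, which decays in one time direction.

Distinct trajectories on $\Gamma$ remain a positive distance apart. If $t_*$ is infinite, this is incompatible with the decay, since the $m_j$ are bounded. If $t_*$ is finite, it is incompatible with the equality of phases. Hence $\gamma=\tilde\gamma$.

It follows that the matrices $\tilde D$ in (4) converge almost everywhere to $D$. By Arzelà–Ascoli and dominated convergence, a subsequence of $e_j$ converges to a solution $e$ of the variational equation with $|e(0)|=1$. By (5), $e$ is a nonzero multiple of $\dot\gamma$. It cannot decay, so $t_*$ is finite. But then
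$$0=\frac{\pi(y_j(0))-\pi(\tilde y_j(0))}{m_j}\longrightarrow d\pi\big(e(-t_*)\big)=e(-t_*)\neq0.$$
This contradiction proves the estimate. Taking $u=\tilde u$ gives uniqueness.

*Existence.* Let $g=\gamma(0)$ and $f=\dot\gamma(0)$. Let $T$ be the period, $M$ the monodromy matrix, and $H$ the linear hyperplane parallel to the fiber at $g$. Suppose $e\in H$, $|e|,|r|\le\nu$ and $\|u-s\|\le\nu^2$.

The solution starting from $g+e$ at any time $t$ remains $O(\nu)$-close to $\gamma(\cdot-t)$ for duration $T+1$. In (4), therefore, $\tilde D$ agrees with $D$ outside a set of times of measure $o(1)$ as $\nu\to0$. At time $t+T+r$, the solution equals
$$g+Me+rf+E(t,e,r),$$
where $E$ is continuous and $|E|=o(\nu)$ uniformly in $g,t,u$.

We seek sequences with $e_j\in H$ and $|e_j|,|r_j|\le\nu$, for $j\in\mathbb Z$, such that
$$e_{j+1}-Me_j-r_jf=E(t_j,e_j,r_j),\qquad t_0=0,\quad t_{j+1}=t_j+T+r_j.$$
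The map induced by $M$ modulo $f$ is hyperbolic. So the left side is an invertible operator on bounded sequences: solve for $(e_j)$ modulo $f$, and then read off $r_j$. Its inverse is convolution with an exponentially decaying kernel, uniformly in $g$.

For small $\nu$, applying this inverse to the right side gives a self-map of $\{|e_j|,|r_j|\le\nu\}$ that is continuous in the product topology. The Schauder–Tychonoff theorem gives a fixed point. The corresponding orbit segments join into a solution within $O(\nu)$ of $\Gamma$, with phase $g$ at time $0$. ∎

## 4. A gluing rule for invariant sets

A *catalog* is a finite list of layers, each with finitely many marked nonempty isolated invariant sets of its residual networks. We glue $N$ layers from a catalog, allowing repetitions. Layers $1,\dots,k$ are free, and the others are held.

### 4.1 Held layers

**Definition 7.** A subset $\sigma_\ell\subseteq\tau_\ell$ is *regular* if $-I+R_{\sigma_\ell}$ has no eigenvalue on the imaginary axis and no entry of $R_\ell z_\ell+b_\ell$ vanishes. Here $z_\ell$ equals $(I-R_{\sigma_\ell})^{-1}b_{\sigma_\ell}$ on $\sigma_\ell$ and is zero elsewhere.

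Choose a regular subset in each held layer, and let $\sigma$ be their union. Put
$$h_\ell(\lambda)=c_{\sigma_\ell}^{\mathsf T}\big((\lambda+1)I-R_{\sigma_\ell}\big)^{-1}b_{\sigma_\ell},\qquad Z(\lambda)=(\lambda+1)\Big(1+\sum_{\ell>k}h_\ell(\lambda)\Big).$$
We call $\sigma$ *$\mu$-nonresonant* if $|Z(i\omega)|\ge\mu N$ for all real $\omega$. In that case we set
$$s=\operatorname{sgn}Z(0),\qquad \alpha=1/|Z(0)|.$$

A regular $\sigma_\ell$ supports a fixed point of $\mathcal R^s_\ell$, necessarily $sz_\ell$, exactly when
$$s(R_\ell z_\ell+b_\ell)\ \text{ is positive on }\sigma_\ell\text{ and negative on }\tau_\ell\setminus\sigma_\ell. \tag{6}$$

The matrix determinant lemma gives
$$\det\big((\lambda+1)I-W_\sigma\big)=\frac{Z(\lambda)}{\lambda+1}\prod_{\ell>k}\det\big((\lambda+1)I-R_{\sigma_\ell}\big). \tag{7}$$
So $\sigma$ is nonresonant for some $\mu>0$ exactly when $-I+W_\sigma$ is hyperbolic. We write $p$ for the number of its unstable eigenvalues.

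A single $\mu$ often works for all large $N$. Suppose $k\le N/2$ and the pairs (layer, $\sigma_\ell$) occur with limiting frequencies whose average $\bar h$ has no zero on the imaginary axis. Then $(1+i\omega)\bar h(i\omega)$ never vanishes and has a positive limit as $|\omega|\to\infty$. This bounds $|Z(i\omega)|/N$ below, by uniform convergence for bounded $\omega$ and by taking real parts for large $\omega$.

Let $Q_\sigma$ be the set of states whose net input is nonnegative on $\sigma$ and nonpositive on the other held neurons. The held layers evolve linearly in $Q_\sigma$. To describe this, let $D_\ell$ be the diagonal indicator matrix of $\sigma_\ell$, and put
$$A=\bigoplus_{\ell>k}(-I+D_\ell R_\ell),\qquad d=(D_\ell b_\ell)_{\ell>k},\qquad \bar c=(c_\ell)_{\ell>k},\qquad B=A-d\bar c^{\mathsf T}.$$
The blocks of $A$ are hyperbolic, and $\bar c^{\mathsf T}(\lambda I-A)^{-1}d=\sum_{\ell>k} h_\ell(\lambda)$. The eigenvalues of $B$ are those of $-I+W_\sigma$, together with copies of $-1$.

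From now on, constants $C$ depend only on the catalog and $\mu$. The next lemma says that the held layers reduce any disturbance of $v$ by a factor of order $N$.

**Lemma 8.** *Let $\sigma$ be $\mu$-nonresonant. There is $\beta>0$, depending only on the catalog and $\mu$, such that $1/Z(i\omega)$ is the Fourier transform of a function $K$ with*
$$\int_{\mathbb R} e^{\beta|t|}|K(t)|\,dt\le C/N. \tag{8}$$
*Suppose $q$ is bounded and Lipschitz, $\xi$ is bounded, and $\dot\xi=A\xi+dw$ on $\mathbb R$, where $w=-\bar c\cdot\xi-q$. Then*
$$w=-K*(q+\dot q),\qquad \|\xi\|\le C\|w\|.$$

*Proof.* Let $a_\ell=c_{\sigma_\ell}\cdot b_{\sigma_\ell}\ge0$ and $a=\sum_{\ell>k} a_\ell\le CN$. The rational function $(\lambda+1)h_\ell-a_\ell$ vanishes at infinity and has no imaginary pole. It is identically zero if $a_\ell=0$. Since the catalog is finite, on a fixed strip around the imaginary axis we have
$$Z=Y+G,\qquad Y=\lambda+1+a,\qquad |G|+|G'|\le\frac{Ca}{1+|\lambda|}.$$
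In particular, $\mu N\le|Z(0)|\le C(1+a)$ and $|Z'|\le CN$. For small $\beta\le1/2$, it follows that $|Y|\ge N/C$ and $|Z|\ge\mu N/2$ on $|\operatorname{Re}\lambda|\le\beta$. On this strip,
$$F=\frac1Z-\frac1Y=-\frac{G}{ZY}\qquad\text{satisfies}\qquad |F|+|F'|\le\frac{C}{N(1+|\lambda|)}.$$

Let $f$ have Fourier transform $F(i\omega)$. Then $f_\pm=e^{\mp\beta t}f$ has transform $F(\pm\beta+i\omega)$. Cauchy–Schwarz and Plancherel give
$$\int|f_\pm|\le C\Big(\int(1+t^2)|f_\pm|^2\Big)^{1/2}\le C/N.$$
The remaining term $1/Y$ is the transform of $e^{-(1+a)t}\mathbf 1_{t>0}$, whose weighted integral is $1/(1+a-\beta)\le C/N$. This proves (8).

Taking Fourier transforms of tempered distributions gives $\hat\xi=(i\omega I-A)^{-1}d\,\hat w$. Hence $Z\hat w=-(1+i\omega)\hat q$, which is the convolution formula. Finally, each $\xi_\ell$ is the unique bounded solution of a hyperbolic linear equation forced by $w$. Only finitely many such equations occur, so $\|\xi\|\le C\|w\|$. ∎

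By (8), convolution with $K$ has norm at most $C/N$ for both $\|\cdot\|$ and $\|\cdot\|_\beta$. This remains true if $\beta$ is decreased.

### 4.2 The main theorem

Consider the two alternatives of Theorem 1, applied to the held layers:

**(a)** each held $\sigma_\ell$ is empty or supports a surviving fixed point, and $\sigma\ne\emptyset$;

**(b)** each held $\sigma_\ell$ supports a dying fixed point.

By Lemma 3 and $h_\ell(0)=c_\ell\cdot z_\ell$, we have $h_\ell(0)<-1$ for nonempty $\sigma_\ell$ in case (a), and $h_\ell(0)\ge0$ in case (b). Thus $s=-1$ in case (a) and $s=+1$ in case (b). In both cases (6) holds.

**Theorem 9** (gluing invariant sets). *Fix a catalog and $\mu,\eta>0$. There are $\rho\in(0,1)$ and $C>0$ such that the following holds for every $N$, every network glued from $N$ layers of the catalog with $k\le\rho N$ free layers, and every $\mu$-nonresonant $\sigma$.*

*(i) Suppose the free layers are tame, and let $\Omega\subset Q_\sigma$ be a nonempty compact invariant set. Then (a) or (b) holds, and on $\Omega$,*
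$$|v/\alpha-s|\le Ck/N,\qquad |x_\ell/\alpha-sz_\ell|\le Ck/N\quad(\ell>k). \tag{9}$$
*If $\Omega$ is chain transitive, then for each $\ell\le k$ the set $\{x_\ell/\alpha:x\in\Omega\}$ is within Hausdorff distance $\eta$ of a chain transitive set of $\mathcal R^s_\ell$.*

*(ii) Conversely, suppose (a) or (b) holds. Choose a marked set $\Lambda_\ell$ of $\mathcal R^s_\ell$ for each $\ell\le k$. The network has an isolated invariant set $\Lambda\subset\operatorname{int}Q_\sigma$ on which (9) holds and $\operatorname{dist}(x_\ell/\alpha,\Lambda_\ell)<\eta$ for $\ell\le k$. Its index is*
$$P_\Lambda(t)=t^p\prod_{\ell\le k}P_{\Lambda_\ell}(t), \tag{10}$$
*so $\Lambda\neq\emptyset$ whenever no factor is the zero polynomial. If $p=0$ and every $\Lambda_\ell$ is an attractor, then $\Lambda$ is an attractor. When the $\Lambda_\ell$ are connected, these conditions are also necessary.*

*(iii) If every $\Lambda_\ell$ in (ii) is a hyperbolic cycle, then $\Lambda$ is homeomorphic to a $k$-torus. For $k=1$ it is a periodic orbit.*

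*Proof.* We may assume that $\eta$ is small. Introduce
$$y_\ell=x_\ell/\alpha\ \ (\ell\le k),\qquad \xi=(x_\ell/\alpha-sz_\ell)_{\ell>k},\qquad w=v/\alpha-s,\qquad q=\sum_{\ell\le k}c_\ell\cdot y_\ell.$$
We have $1/\alpha=s(1+\sum_{\ell>k}c_\ell\cdot z_\ell)$ and $A(z_\ell)_{\ell>k}+d=0$. So on $Q_\sigma$ the network is the case $r=1$ of
$$\dot y_\ell=-y_\ell+[R_\ell y_\ell+(s+rw)b_\ell]_+,\qquad \dot\xi=A\xi+dw,\qquad w=-\bar c\cdot\xi-rq. \tag{11}$$
We consider (11) on the whole space, for $0\le r\le1$. In these coordinates, the net input of the original network to a held layer is
$$\alpha\big(s(R_\ell z_\ell+b_\ell)+R_\ell\xi_\ell+wb_\ell\big). \tag{12}$$

All three parts use the same estimate. Along (11),
$$q+\dot q=\sum_{\ell\le k}c_\ell\cdot[R_\ell y_\ell+(s+rw)b_\ell]_+. \tag{13}$$
Suppose a complete solution satisfies $\|y_\ell\|\le C(1+\|w\|)$ for all $\ell\le k$. Lemma 8, applied to $rq$, gives $\|w\|\le(Ck/N)(1+\|w\|)$. For small $\rho$ we conclude that
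$$\|w\|\le Ck/N,\qquad \|\xi\|\le Ck/N. \tag{14}$$

**(i)** By Lemma 5(a), the estimate (14) applies to every trajectory in $\Omega$. This gives (9). By regularity, for small $\rho$ the vector (12) has the same signs as $s(R_\ell z_\ell+b_\ell)$. Since $\Omega\subset Q_\sigma$, condition (6) holds in every held layer. Also, $s=-1$ forces $\sigma\neq\emptyset$, because otherwise $Z(0)=1$. Lemma 3 now gives (a) or (b).

Suppose the last assertion fails for arbitrarily small $\rho$. Then there are networks with $k/N\to0$ and chain transitive sets $\Omega_j$ whose rescaled projections $L_j$ onto some free layer violate it. The $L_j$ are uniformly bounded by Lemma 5(a). Passing to a subsequence, we may assume that this layer and $s$ are fixed, and that $L_j\to L$ in the Hausdorff metric.

Let $\varphi$ be the flow of that residual network. By (14) and Grönwall's inequality, projected trajectories differ from trajectories of $\varphi$ by $o(1)$ on every bounded time interval. Hence $L$ is invariant.

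Given $y,y'\in L$ and $\nu,T>0$, choose points of $\Omega_j$ whose projections tend to $y$ and $y'$. Join them by a chain in $\Omega_j$ with times in $[T,2T]$ and rescaled jumps of size $o(1)$. Project the chain, move its endpoints to $y,y'$, and move its other points to nearest points of $L$. Since $\varphi_t$ is uniformly Lipschitz for $0\le t\le2T$, the resulting jumps are smaller than $\nu$ for large $j$. So $L$ is chain transitive, a contradiction.

**(ii)** Fix an isolating neighborhood $U_\ell$ for each marked set, inside its basin if it is an attractor. We may assume that its interior contains the closed $\eta$-neighborhood of $\Lambda_\ell$. Let
$$U=U_1\times\dots\times U_k\times\{|\xi|\le1\}.$$
Every solution of (11) that stays in $U$ for all time satisfies (14). For small $\rho$, Lemma 5(b) puts each $y_\ell$ within $\eta$ of $\Lambda_\ell$. Thus $U$ is isolating for every $r\in[0,1]$.

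Let $\Lambda$ be the set that $U$ isolates at $r=1$. By (6), (12) and (14), it lies in $\operatorname{int}Q_\sigma$, where (11) agrees with the network. At $r=0$, the system is the product of the residual networks and $\dot\xi=B\xi$. Now (C1) and (C2) give (10).

Suppose $p=0$ and every $\Lambda_\ell$ is an attractor. Then $\Lambda\ne\emptyset$ by (10) and (C3). Consider a solution of (11), with $r=1$, that lies in $U$ for $t\le0$. For $t>0$, redefine $q(t)=q(0)e^{-t}$ and continue $\xi$ by $\dot\xi=B\xi-dq$. This continuation is bounded because $B$ is stable, and $q+\dot q=0$ for $t>0$. Lemma 8 and (13) therefore give (14) again. By the one-sided form of Lemma 5(b), the state at time $0$ lies in $\operatorname{int}U$.

So no point of $\partial U$ has its backward orbit in $U$. It follows that a point whose backward orbit lies in $U$ never reaches $\partial U$ in forward time, and hence belongs to $\Lambda$. By (C4), $\Lambda$ is an attractor.

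Conversely, if $\Lambda$ is an attractor, then (10) and (C3) force $p=0$ and $P_{\Lambda_\ell}(0)\neq0$ for all $\ell\le k$. Each connected $\Lambda_\ell$ is then an attractor, again by (C3).

**(iii)** Choose $\beta,\zeta$ that work in Lemmas 6 and 8 for all marked hyperbolic cycles. Fix phases $g_\ell\in\Lambda_\ell$. The continuous functions $w$ with $\|w\|\le\zeta$ form a complete metric space under $\|\cdot\|_\beta$. On this space define
$$\Phi(w)=-K*\sum_{\ell\le k}c_\ell\cdot\big[R_\ell\,y_\ell[g_\ell,s+w]+(s+w)b_\ell\big]_+.$$
By (3) and (8), $\|\Phi(w)\|\le Ck/N$, and $\Phi$ has Lipschitz constant at most $Ck/N$. For small $\rho$, it is a contraction of this space.

By Lemmas 6 and 8 and (13), a trajectory in $\Lambda$ with initial phases $g_\ell$ gives a fixed point $w$ of $\Phi$, and $w$ determines that trajectory.

Conversely, a fixed point $w$ determines the $y_\ell$ and $q$. Let $\xi$ be the bounded solution of $\dot\xi=B\xi-dq$. Lemma 8 gives $-\bar c\cdot\xi-q=\Phi(w)=w$ and $\|\xi\|\le Ck/N$. We have therefore found a solution of (11), with $r=1$, that stays in $U$.

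The phase map $\Lambda\to\Lambda_1\times\dots\times\Lambda_k$ is thus a continuous bijection of compact metric spaces, and so a homeomorphism. For $k=1$, the velocity $\dot y_1$ is within $O(\eta+\rho)$ of a velocity on $\Lambda_1$, so it never vanishes. An invariant circle without fixed points is a periodic orbit. ∎

**Remark 10** (recovering Theorem 1). Take a network as in Theorem 1. Multiplying $W$ by a factor close to $1$ preserves nondegeneracy, supports and survival. We can choose this factor so that no principal submatrix of $-I+W$ or $-I+R_\ell$ has an eigenvalue on the imaginary axis.

Every subset of a layer is then regular, because $R_\ell z_\ell+b_\ell$ is a nonzero multiple of a vector of the determinants in the definition of nondegeneracy. By (7), every $\sigma$ is nonresonant for some $\mu$. Take $k=0$, so that $k\le\rho N$ and tameness hold automatically. Part (i), applied to a fixed point, gives the forward implication of Theorem 1. In part (ii), $\Lambda$ is nonempty by (10) and is a single point with support $\sigma$ by (9). This gives the reverse implication.

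## 5. Fusion attractors in clique unions

Fix legal parameters and put $\kappa=\varepsilon+\delta$. The *clique union* of a collection of graphs has edges in both directions between all nodes in different components. Its CTLN is a gluing with $b=\mathbf 1$ and $c=(1-\varepsilon)\mathbf 1$. The residual network $\mathcal R^+$ of a component is
$$\dot y_i=\max\Big(-y_i,\ 1-\varepsilon y_i-\kappa\sum_{j\ne i,\ j\not\to i}y_j\Big). \tag{15}$$

When one component is a large clique, we do not need to assume that its neurons stay active.

**Corollary 11.** *Fix $\eta>0$, finitely many graphs, and finitely many attractors of their residual networks (15). There is $C_0$ with the following property. Let $G$ be the clique union of $k\ge1$ of these graphs, with repetitions allowed, and an $m$-clique, where $m\ge C_0k$. Put $\alpha=\varepsilon/(\varepsilon+m(1-\varepsilon))$.*

*(i) For every $\omega$-limit set $\Omega$ of $G$, the projection of $\Omega/\alpha$ onto each of the $k$ graphs is within Hausdorff distance $\eta$ of a chain transitive set of (15).*

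*(ii) Every choice of listed attractors $\Lambda_1,\dots,\Lambda_k$ gives an attractor of $G$ on which $\operatorname{dist}(x_\ell/\alpha,\Lambda_\ell)<\eta$ for all $\ell\le k$.*

*Proof.* Regard the clique as $m$ held layers of one neuron each, all active. These are regular and dying, with $h_\ell=(1-\varepsilon)/(\lambda+\varepsilon)$. This gives the stated $\alpha$. For $m\ge k$,
$$\operatorname{Re}Z(i\omega)=1+m(1-\varepsilon)\frac{\varepsilon+\omega^2}{\varepsilon^2+\omega^2}\ge\frac{1-\varepsilon}{2}N. \tag{16}$$
Also, $-I+W_\sigma=-\varepsilon I-(1-\varepsilon)\mathbf 1\mathbf 1^{\mathsf T}$ is stable. Theorem 9(ii) proves (ii).

Each $R_\ell$ has diagonal entries $1-\varepsilon$ and nonpositive off-diagonal entries. Therefore a nonnegative solution of (2) satisfies $\dot y_i\le-\varepsilon y_i$ whenever $u\le0$. In particular, all the layers are tame.

Now let $S=\sum_i x_i$ along a complete solution of $G$. Whenever $v\le0$, that is, whenever $S\ge1/(1-\varepsilon)$, we have $\dot S\le-\varepsilon S$. If this ever happened, $S$ would grow without bound in backward time. Hence $v>0$ always, and each clique neuron has positive net input $(1-\varepsilon)x_i+v$.

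Forward orbits are bounded because $W\le0$ and negative coordinates decay. So every $\omega$-limit set is a compact chain transitive subset of $Q_\sigma$, and Theorem 9(i) applies. ∎

Without adding a clique, we can also let identical layers take turns being held. Let $G_0$ be the disjoint union of a directed cycle on $\{1,2,3\}$ and an isolated node $4$.

**Lemma 12.** *The residual network (15) of $G_0$ has an attractor that contains no fixed point and on which $y_1+y_2+y_3\ge3/(\varepsilon+\kappa)$.*

*Proof.* First consider the 3-cycle alone. Its CTLN has a unique fixed point [2]. By Lemma 3, the only fixed point of (15) is $y^*=\mathbf 1/(\varepsilon+\kappa)$. The flow is linear near $y^*$. It contracts the diagonal, and it expands the perpendicular plane at rate $\kappa/2-\varepsilon=(\delta-\varepsilon)/2>0$.

Let $X$ be the set of points with bounded backward orbit. By (15), it is the maximal invariant subset of $[0,1/\varepsilon]^3$, and so it is compact. On the diagonal, (15) is a scalar equation with strictly decreasing right side. Hence $X$ meets the diagonal only at $y^*$.

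If points of $X$ outside the unstable plane accumulated at $y^*$, flowing them backward and taking a limit would give another diagonal point of $X$. So a small open disk $V$ about $y^*$ in that plane is relatively open in $X$.

The set $\Lambda_0=X\setminus\bigcup_{t\ge0}\varphi_t(V)$ is compact and invariant, and it omits $y^*$. It is nonempty, since otherwise compactness would give $X=\varphi_t(V)$ for some $t$, and an open disk is not compact. Take a compact neighborhood of $\Lambda_0$ that omits $y^*$. Any point whose backward orbit stays there lies in $X$ and does not tend backward to $y^*$, so it lies in $\Lambda_0$. By (C4), $\Lambda_0$ is an attractor.

The sum $S=y_1+y_2+y_3$ satisfies $\dot S\ge3-(\varepsilon+\kappa)S$. Hence $S\ge3/(\varepsilon+\kappa)>1/\kappa$ on $X$. Near $\Lambda_0\times\{0\}$, node 4 therefore has negative net input, and $\dot y_4=-y_4$. A backward orbit that stays near this set must have $y_4=0$. By (C4), $\Lambda_0\times\{0\}$ is an attractor. ∎

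**Corollary 13.** *For all legal $\varepsilon,\delta$ there is $\rho>0$ with the following property. In the clique union of $N$ copies of $G_0$, each nonempty set $J$ of at most $\rho N$ copies has an attractor that contains no fixed point, and on which exactly the 3-cycles in $J$ are active. In particular, this CTLN has at least $2^{\lfloor\rho N\rfloor}-1$ disjoint attractors without fixed points.*

*Proof.* Make the copies in $J$ free, with the attractor from Lemma 12, and hold the others at $\sigma_\ell=\{4\}$. The entries of $R_\ell z_\ell+b_\ell$ are $1/\varepsilon$ at node 4 and $1-\kappa/\varepsilon<0$ elsewhere. So $\{4\}$ is regular and dying. The set $\sigma$ is a clique, so (16) holds and $p=0$. Theorem 9(ii) gives an attractor.

The held 3-cycles have negative net input on this attractor, so they are identically zero. For small $\eta$ and $\rho$, each free 3-cycle has positive total activity, and each free layer has nonzero velocity. Thus the attractor contains no fixed point, and different sets $J$ give disjoint attractors. ∎

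## 6. Limits of the rule, and open questions

Our first example shows that the residual networks cannot be replaced by the layers themselves.

**Example 14.** Consider the layer
$$W_\ell=\begin{pmatrix}0&-9/10\\0&0\end{pmatrix},\qquad b_\ell=(1,1),\qquad c_\ell=(3,0).$$
Its fixed point $(1/10,1)$ is globally asymptotically stable and dying. However,
$$-I+R_\ell=\begin{pmatrix}2&-9/10\\3&-1\end{pmatrix}$$
has positive trace. In a network containing two copies of this layer, opposite perturbations of the copies leave $v$ unchanged. At a fixed point of type (b), such perturbations evolve by $-I+R_\ell$. Every fixed point of type (b) is therefore unstable, whatever other layers are present.

The second example shows that the bound on $k/N$ cannot be omitted.

**Example 15.** Take a three-neuron layer with $W_{21}=-7/8$, $W_{32}=-4$, all other weights zero, $b_\ell=\mathbf 1$ and $c_\ell=(0,0,1/10)$. Its fixed point $(1,1/8,1/2)$ is dying. Put
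$$g(\lambda)=c_\ell^{\mathsf T}\big((\lambda+1)I-W_\ell\big)^{-1}\mathbf 1=\frac1{10}\Big(\frac1{\lambda+1}-\frac4{(\lambda+1)^2}+\frac{7/2}{(\lambda+1)^3}\Big).$$
Then $\det((\lambda+1)I-R_\ell)=(\lambda+1)^3(1-g)$, and $|g|<1$ for $\operatorname{Re}\lambda\ge0$. So the residual fixed point is an attractor. Also $h_\ell=g/(1-g)$, which gives $h_\ell(1)=-1/161$.

Glue $250m$ free copies of this layer to $m$ held single neurons with $b=1$ and $c=1/2$. As in (16), the held part has $p=0$ and is $1/502$-nonresonant for every $m$. Now apply (7) to all the layers. The factor $1+\sum_\ell h_\ell(\lambda)$ equals $1+m/3-250m/161<0$ at $\lambda=1$, and it tends to $1$ as $\lambda\to\infty$. It therefore has a positive zero. The union of these residual attractors is an unstable fixed point.

Several questions remain. What is the largest admissible fraction $\rho$ for a given catalog? When all the layers oscillate, can spreading their phases keep $v$ nearly constant in a stable way? Finally, is the attractor of Lemma 12 a hyperbolic cycle for all legal parameters? If so, Theorem 9(iii) would identify the attractors of Corollary 13 as tori.

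## References

1. J. Londono Alvarez. *Attractor-based models for sequences and pattern generation in neural circuits.* Ph.D. dissertation, Pennsylvania State University, 2024. arXiv:2410.11012.
2. C. Curto, J. Geneson, and K. Morrison. Fixed points of competitive threshold-linear networks. *Neural Comput.* 31:94–155, 2019.
3. C. Parmelee, J. Londono Alvarez, C. Curto, and K. Morrison. Sequential attractors in combinatorial threshold-linear networks. *SIAM J. Appl. Dyn. Syst.* 21:1597–1630, 2022.
4. J. Londono Alvarez. Fixed point compositionality via low-rank gluing rules in inhibition-dominated threshold-linear networks. Preprint, 2026. (Cited from memory; no result from it is used.)
5. C. Parmelee, S. Moore, K. Morrison, and C. Curto. Core motifs predict dynamic attractors in combinatorial threshold-linear networks. *PLOS ONE* 17(3), 2022.
6. A. Bel, R. Cobiaga, W. Reartes, and H. G. Rotstein. Periodic solutions in threshold-linear networks and their entrainment. *SIAM J. Appl. Dyn. Syst.* 20:1177–1208, 2021.
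7. E. Nozari, R. Planas, and J. Cortés. Structural characterization of oscillations in brain networks with rate dynamics. arXiv:2103.00134.
8. W. D. Kalies and T. Wehbe. Compositionality of global dynamics in product and skew-product systems. arXiv:2606.30925.
9. T. Tetzlaff, M. Helias, G. T. Einevoll, and M. Diesmann. Decorrelation of neural-network activity by inhibitory feedback. *PLoS Comput. Biol.* 8:e1002596, 2012.
10. D. Del Vecchio, A. J. Ninfa, and E. D. Sontag. Modular cell biology: retroactivity and insulation. *Mol. Syst. Biol.* 4:161, 2008.
11. C. Conley. *Isolated Invariant Sets and the Morse Index.* CBMS Regional Conference Series 38, AMS, 1978.
12. D. Salamon. Connected simple systems and the Conley index of isolated invariant sets. *Trans. Amer. Math. Soc.* 291:1–41, 1985.
13. N. Fenichel. Persistence and smoothness of invariant manifolds for flows. *Indiana Univ. Math. J.* 21:193–226, 1971.
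14. K. Morrison, A. Degeratu, V. Itskov, and C. Curto. Diversity of emergent dynamics in competitive threshold-linear networks. arXiv:1605.04463.
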